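# A Budget Window Without Spurious Minima for Diagonal-Block Finetuning of Generic Deep Networks with a Gated Last Block

Claude

*Autonomous unpublished manuscript*

## Abstract

DiaBlo finetunes only the diagonal blocks of pretrained weight matrices. Its existing guarantee for nonlinear networks assumes that activations and gradients are generic at the point where training ends. We prove a guarantee that assumes nothing about this point. We consider residual networks of width $m$ and any depth, built from standard smooth components, including causal transformers. The last block is gated, has a gate bias, and feeds a frozen linear readout with $k$ outputs and no final normalization. Suppose that the diagonal blocks of the last up-projection have slightly more entries than the number of scalar targets plus $2m$. Suppose also that the total number of trainable parameters is at most a small multiple of $m^2/k$. Then, for almost all inputs and pretrained weights, every second-order stationary point of DiaBlo is stationary for full finetuning, and is a global minimizer if the loss is convex. The lower edge of this budget window is asymptotically exact. For fixed $k$ the upper edge has the right order, since $5m^2$ trainable parameters can already create spurious second-order stationary points. With small weight decay and a confining penalty, gradient flow inside the window reaches arbitrarily small squared or cross-entropy loss from almost every initialization in a given bounded set.

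## 1 Introduction

Parameter-efficient finetuning adapts a pretrained network by training few parameters. LoRA (Hu et al., 2022) trains a product of two thin matrices. DiaBlo (Gurses et al., 2026) trains the $N$ diagonal blocks of each selected matrix and freezes the rest. Gurses et al. report accuracy close to full finetuning (FT) with about one percent of the parameters, and they attribute this partly to an easier optimization problem. This raises a basic question: can training get stuck because the off-diagonal weights are frozen?

Their Theorem 2 states that a stationary point of DiaBlo is stationary for full FT if the activations and output gradients at that point are generic matrices of sufficiently low rank. These matrices, however, are produced by training. Stationarity imposes equations on them, so generic data and weights do not make them generic. Indeed, Proposition 1 below gives strict local minima of DiaBlo that satisfy the rank condition and are not stationary for full FT.

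In this work, we put the genericity on the inputs and pretrained weights, and we control all second-order stationary points at once. The networks are smooth, residual and of any depth. They end in a gated block with a gate bias and a frozen linear readout. There are $n$ supervised positions with $k$ outputs each, and $P$ trainable parameters. We find a benign landscape in a window of the form

$$nk\ \lesssim\ P\ \lesssim\ m^2/k,$$

where the lower bound must be met by the last up-projection alone. The upper bound shows that freezing can help. A small adapter has too few parameters to bring the network into a degenerate configuration.

The contributions are as follows.

- **No spurious second-order points.** Inside the window, for almost all inputs and weights, the gradient of the loss with respect to the outputs vanishes at every second-order stationary point (Theorem 1). The trainable parameters may be spread over all residual blocks and may have any norm.
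- **Global convergence.** Under the same conditions, add small weight decay and a confining penalty. Gradient flow then reaches arbitrarily small squared or cross-entropy loss from almost every initialization in a given bounded set (Theorem 2).
- **Both edges are needed.** The window contains budgets with $P/(nk)$ arbitrarily close to one, and $P<nk$ cannot fit generic targets. For some networks in our class, $P\le 5m^2$ already produces spurious second-order stationary points (Theorem 3).

## 2 Background and Related Works

Global landscape results for deep nonlinear networks usually need a layer about as wide as the sample size. Nguyen and Hein (2017) use such a layer together with rank conditions at the critical point. Li et al. (2018) use it to exclude bad basins, although suboptimal local minima remain (Ding et al., 2022). Liang et al. (2019) exclude bad local minima using more than $n$ rectified quadratic units and a generic regularizer. Wang (2026) studies gradient descent beyond the kernel regime, and his transformer example also has a last hidden layer wider than the sample size.

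Results at smaller width have other restrictions. They concern shallow quadratic networks (Du and Lee, 2018; Soltanolkotabi et al., 2019), differentiable minima under dropout-like noise (Soudry and Carmon, 2016), fixed gates (Fiat et al., 2019), or a neighborhood of initialization (Bombari et al., 2022).

For LoRA, Jang et al. (2024) exclude spurious minima after linearizing the network. Kim et al. (2025) prove a dichotomy under restricted strong convexity. Nguyen-Chi et al. (2026) prove generic rank deficiency of stationary points without linearization, but do not exclude spurious minima. We know of no published strict saddle theorem on the whole parameter space of a deep nonlinear network with $O(n)$ trainable parameters.

Our proof uses several known ideas. Dimension counts exclude spurious points in Boumal et al. (2020) and Liang et al. (2019). Smooth dependence of critical points on generic data is standard in tame optimization (Drusvyatskiy et al., 2016). The resulting tangency condition resembles Terracini's lemma. Lemma 1 is a nonlinear version of the codimension count for low-rank matrix products (Pepin Lehalleur and Rimányi, 2024). The proof of Theorem 2 uses touching by paraboloids, as in viscosity theory, and a form of Struwe's monotonicity trick.

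## 3 Methodology

### 3.1 DiaBlo on Deep Residual Networks

**Backbone.** Let $\xi=(\xi_1,\dots,\xi_n)$ be inputs in $\mathbb R^m$. Set $x_s^0=\xi_s$ and

$$x_s^l=x_s^{l-1}+W_l\,\psi_{l,s}\big(x_s^{l-1};\ \xi_{<s},\,\omega,\,W_1,\dots,W_{l-1}\big),\qquad l=1,\dots,L. \tag{1}$$

Here $W_l\in\mathbb R^{m\times m_l}$, and $\omega$ collects the other weights inside the blocks. The dependence on the earlier inputs $\xi_{<s}$ covers both independent samples and positions in a causal sequence. In a pre-normalized transformer, $W_l$ is an attention output projection or an MLP down-projection. Unsupervised tokens can be held fixed as part of $\psi_{l,s}$.

**Last block.** The output $f_s\in\mathbb R^k$ is

$$z_s=\nu(x_s^L),\qquad f_s=\chi(x_s^L;\omega)+A\big(\sigma(Gz_s+b)\odot Uz_s\big). \tag{2}$$

The matrices $G,U\in\mathbb R^{m\times m}$ are the gate and the up-projection (Shazeer, 2020). The bias $b$ and the readout $A\in\mathbb R^{k\times m}$ are frozen. In a transformer, $A$ is the head times the last down-projection, and $\chi$ is the head applied to the skip connection. We make two assumptions.

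- The Jacobian of $\nu$ is invertible everywhere. Examples are the identity, and RMSNorm with a positive stabilizing constant and nonzero gains.
- The derivative $\sigma'$ has finitely many zeros, and none is a zero of $\sigma$. Examples are SiLU, GELU and the sigmoid.

**Trainable parameters.** Let $N$ be an even divisor of $m$, and let $d=m/N$. Let $\mathcal V$ be the space of block-diagonal matrices with $N$ blocks of size $d\times d$, so $\dim\mathcal V=md$. The trainable vector is $\theta=(v,\theta')\in\mathbb R^P$, and $U=U^0+v$ with $v\in\mathcal V$. The part $\theta'$ consists of increments to any chosen entries of $\omega$, of $W_1,\dots,W_L$, and of the diagonal blocks of $G$. Superscript $0$ denotes pretrained values.

This includes DiaBlo on all backbone matrices, with any block sizes. A last block with more than $m$ neurons is covered by keeping $d$ neurons per diagonal block and moving the others into $\chi$.

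**Objective.** Put $F=(f_1,\dots,f_n)$ and $\mathcal L(\theta)=\ell(F(\theta))$. The loss $\ell:\mathbb R^{nk}\to\mathbb R$ is fixed and contains the labels. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point.

**Regularity.** All functions are $C^\infty$ and definable in one o-minimal expansion of the real field. This excludes pathologies such as infinite oscillation. It holds for softmax attention, rotary embeddings, RMSNorm, SiLU, GELU, the squared loss and cross-entropy (Speissegger, 1999). An *instance* is the tuple

$$\zeta=(\xi,\ \omega^0,\ W_1^0,\dots,W_L^0,\ G^0,\ U^0,\ b,\ A).$$

"Almost every" refers to Lebesgue measure on instances. It therefore holds with probability one after an arbitrarily small Gaussian perturbation of the inputs and weights.

### 3.2 Theoretical Analysis

**The landscape inside the window.** Fix $0<\varepsilon<1$. The budget window is

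$$nk+2m\le(1-\varepsilon)\,md,\qquad P\le\frac{\varepsilon^4m^2}{2^{14}\,k}. \tag{W}$$

**Theorem 1.** *In the setting of Section 3.1, assume (W). For almost every instance, the following hold.*

*(a) Every second-order stationary point $\theta$ of $\mathcal L$ satisfies $\nabla\ell(F(\theta))=0$. Hence it is stationary for full FT. If $\ell$ is convex, it is a global minimizer of the full FT objective.*

*(b) The map $F:\mathbb R^P\to\mathbb R^{nk}$ is onto.*

The proof is given in Appendix A.2. For a convex loss, every critical point is thus a global minimizer or has a direction of negative curvature. For fixed depth, $k$ and $\varepsilon$, the window allows width $O(\sqrt n)$ and $P=O(n)$ with all backbone matrices adapted. If the matrices other than $U$ use much smaller blocks and $nk\gg m$, then $P/(nk)$ can be arbitrarily close to one.

The proof has three steps.

1. The output is affine in $v$, so many directions in $\mathcal V$ leave it unchanged. At a second-order stationary point they lie in the kernel of the Hessian.
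2. If bad points exist for an open set of inputs, some of them move smoothly with the inputs. Differentiation then shows that the span of the training features contains many tangent directions at a misfit sample.
3. Such a tangency forces order $m/k$ inputs into sets of codimension of order $m$. This cannot be arranged with $P\ll m^2/k$ parameters. The frozen off-diagonal entries of $G$ supply both estimates.

**Global convergence.** A benign landscape does not prevent escape to infinity, and cross-entropy with hard labels has no finite minimizer. We therefore consider

$$\mathcal L_\lambda(\theta)=\ell(F(\theta))+\tfrac\lambda2\|\theta\|^2+R(\theta'),$$

where $R\ge0$ is smooth, definable and coercive. The penalty $R$ may vanish on an arbitrarily large ball, so it need not keep the features near their pretrained values.

**Theorem 2.** *In the setting of Section 3.1, assume (W). Suppose that $\ell\ge0$ and that $\nabla\ell$ and $\nabla^2\ell$ are bounded on every sublevel set of $\ell$. For almost every instance and every $\gamma>0$, the following hold.*

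*(a) For every $B>0$ and all sufficiently small $\lambda>0$, every second-order stationary point of $\mathcal L_\lambda$ with $\mathcal L_\lambda\le B$ satisfies $\|\nabla\ell(F)\|<\gamma$.*

*(b) For every bounded set $\Theta\subset\mathbb R^P$ and all sufficiently small $\lambda>0$, gradient flow on $\mathcal L_\lambda$ from almost every point of $\Theta$ converges to a point with $\|\nabla\ell(F)\|<\gamma$.*

The proof is given in Appendix A.3. The squared loss and cross-entropy with hard labels satisfy the hypotheses. For both, a small $\|\nabla\ell\|$ implies a small loss.

## 4 Necessity of the Conditions

**The two edges.** The next result shows that neither side of (W) can be dropped.

**Theorem 3.** *(a) If $P<nk$, then $F(\mathbb R^P)$ has measure zero, so almost no target vector can be fitted.*

*(b) Let $N$ be any divisor of $m$, including $N=1$. Take $L=3N$, $\psi_{l,s}(x)=x$, $\nu(x)=x$, and $\chi$ a fixed linear map. Train the $N$ diagonal blocks of $W_1,\dots,W_L,G,U$, so that $P\le5m^2$. For almost all pretrained weights and all inputs, there is a point $\theta$ at which $F$ and its first two derivatives vanish. It is second-order stationary, and it violates the conclusion of Theorem 1(a) whenever $\nabla\ell(0)\ne0$.*

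The proof is given in Appendix A.4. The case $N=1$ is the familiar degenerate saddle of deep linear networks (Kawaguchi, 2016). Part (b) shows that this saddle becomes reachable for every block size once the total budget is of order $m^2$.

**The up-projection.** An ungated last layer behaves differently.

**Proposition 1.** *Let $f_s=\sum_{j=1}^m a_j\sigma\big((G\xi_s)_j\big)$, where $\sigma$ is SiLU or GELU and $a$ is frozen. Use the squared loss with labels $y$, and train the diagonal blocks of $G$. Let $n=2d$ and $N\ge4$. For a set of $(\xi,y,a,G^0)$ of positive measure, DiaBlo has a strict local minimum that is not stationary for full FT.*

The proof is given in Appendix A.5. The activations and output gradients have ranks $r_1,r_2\le2d$. Thus the condition $N\ge\lceil r_1/d\rceil\lceil r_2/d\rceil$ of Gurses et al. holds. What fails at the minimum is their genericity hypothesis.

**The frozen readout.** Take $n=k=1$, $L=0$, a fixed $\chi$ and SiLU, and suppose that $A$ is trainable too. For generic $z_1$, the diagonal blocks can achieve $Gz_1+b=0$ and $Uz_1=0$. With $A=0$, the gated term then vanishes to third order. This is a spurious second-order stationary point unless $\chi$ already fits the label.

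**Limitations.** Our theorems do not cover a normalization after the last block, or weights restricted to a quantization grid. They give no convergence rate and no bound on test error, and the admissible $\lambda$ depends on the instance. The Llama2-7B experiments of Gurses et al. have $P\ge2m^2$ and lie outside (W).

## 5 Conclusion

We determined, up to a constant factor for fixed $k$, the range of budgets in which diagonal-block finetuning is guaranteed a benign landscape on generic residual networks with a gated last block and a frozen readout. Slightly more than one trainable weight per target can suffice, while a budget comparable to one full weight matrix can restore degenerate saddles. It remains open whether spurious local minima, as opposed to degenerate saddles, can occur above the window.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We use the following facts about definable sets (van den Dries and Miller, 1996).

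- **(D1)** Sets described by first-order formulas in definable functions and their derivatives are definable. A definable set is null if and only if it has positive codimension, and this holds if and only if it is nowhere dense. A nonempty definable set contains a $C^2$ submanifold of its own dimension.
- **(D2)** Definable maps do not increase dimension. If all fibers of a definable map have dimension at most $e$, then the dimension of its domain exceeds that of its image by at most $e$.
- **(D3)** A definable family of nonempty sets has a definable selection. A definable map is $C^2$ on each cell of a cell decomposition, which can be chosen compatible with finitely many given definable sets.

Put $c=\sqrt{2P}$. Condition (W) gives $m<md\le P$, and therefore

$$k\le\varepsilon^2m/72,\qquad c\le\varepsilon^2m/72,\qquad \varepsilon N\ge12. \tag{3}$$

Let $M_s=\partial z_s/\partial\xi_s$. We first show that the adapter cannot collapse the backbone, whatever its depth.

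**Lemma 1.** *For almost every instance, $\operatorname{rank}M_s\ge m-c$ for all $s$ and all $\theta$.*

*Proof.* Fix $s,\xi,\omega^0,\theta$, and put $J_l=\partial x_s^l/\partial\xi_s$. By (1),

$$J_l=(I+W_l\Psi_l)J_{l-1},\qquad J_0=I,$$

where $\Psi_l$ and $J_{l-1}$ do not depend on $W_l,\dots,W_L$. Let $c_l=m-\operatorname{rank}J_l$. The corank of $M_s$ is $c_L$.

Fix $W_1,\dots,W_{l-1}$, and suppose that $c_l-c_{l-1}=e$. Then $W_l\Psi_lx=-x$ for all $x$ in some $e$-dimensional subspace $Z\subset\operatorname{im}J_{l-1}$. For a given $Z$, this forces $\Psi_l$ to be injective on $Z$ and imposes $me$ independent affine conditions on $W_l$. The subspace $Z$ ranges over a Grassmannian of dimension $e(m-c_l)$. Hence the possible $W_l$ form a set of codimension at least

$$e\,c_l\ge\tfrac12(c_l^2-c_{l-1}^2).$$

Apply (D2) layer by layer. The weights with a given sequence $(c_1,\dots,c_L)$ have codimension at least $c_L^2/2$. For fixed $\theta$, the pretrained weights are a translate of these weights. Letting $\theta$ vary lowers the codimension by at most $P$, so it stays positive when $c_L>\sqrt{2P}$. There are finitely many sequences and indices $s$, and Fubini's theorem finishes the proof. ∎

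We now turn to the last block. Let $g_j$ be the $j$-th row of $G$, let $a_j$ be the $j$-th column of $A$, and let $e_j$ be the $j$-th coordinate vector. Put $h_j(z)=g_j\cdot z+b_j$. Write $I(j)$ for the block of $d$ indices that contains $j$. For $\rho\in\mathbb R^k$ and $z\in\mathbb R^m$, define the feature $\Phi(\rho,z)\in\mathcal V$ by

$$\Phi(\rho,z)_{ji}=(\rho\cdot a_j)\,\sigma(h_j(z))\,z_i,\qquad i\in I(j).$$

It is linear in $\rho$ and does not depend on $v$. For $w\in\mathcal V$,

$$\rho\cdot\partial_wf_s=\langle\Phi(\rho,z_s),w\rangle. \tag{4}$$

Call neuron $j$ *silent at $z$* if $\sigma(h_j(z))=0$ and $z$ vanishes on $I(j)$. Almost every $(G^0,b,A)$ has the following properties.

- **(G1)** Every square submatrix of $G^0$ is invertible.
- **(G2)** Any $k$ columns of $A$ are independent. So for $\rho\ne0$, fewer than $k$ of the numbers $\rho\cdot a_j$ vanish.
- **(G3)** For all $\theta$ and $z$, at most $m/2$ neurons are silent.

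Only (G3) needs an argument. Suppose that a set $K$ of more than $m/2$ neurons is silent. Then $z$ lies in a coordinate subspace, determined by $K$, of dimension at most $m-|K|<|K|$. For $j\in K$, the trainable entries of $g_j$ multiply zeros, so $h_j(z)=g_j^0\cdot z+b_j$. By Rolle's theorem, $\sigma$ has finitely many zeros. Thus $(b_j)_{j\in K}$ lies in a finite union of proper affine subspaces determined by $G^0$ and $K$. This fails for almost every $b$.

Lemmas 2 and 3 assume (G1)–(G3) and hold for every $\theta$.

**Lemma 2.** *For all $\rho\ne0$ and all $z$, the Jacobian $\partial_z\Phi(\rho,z)$ has rank at least $m/4-k$.*

*Proof.* Split the indices into two halves, each a union of $N/2$ blocks. For either half $H$, the submatrix $G[H,H^c]$ is frozen, so it is invertible by (G1). Hence the vectors $g_j,e_j$ with $j\in H$ are linearly independent.

By (G2) and (G3), one half $H$ contains at least $m/4-k$ neurons that are not silent and have $\rho\cdot a_j\ne0$. For such a neuron, the gradient of $\Phi_{ji}$ is a nonzero multiple of

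$$\sigma'(h_j)\,z_i\,g_j+\sigma(h_j)\,e_i.$$

If $\sigma(h_j)\ne0$, choose $i=j$. Otherwise $\sigma'(h_j)\ne0$, and we choose $i\in I(j)$ with $z_i\ne0$. In both cases the gradient is a nonzero vector in $\operatorname{span}(g_j,e_j)$. These gradients are independent. ∎

**Lemma 3.** *Let $\rho\ne0$, and let $E\subset\mathcal V$ be a subspace of dimension at most $nk+m$. Then the set $\{z:\Phi(\rho,z)\in E\}$ has codimension greater than $\varepsilon^2m/18$.*

*Proof.* Suppose not. By (D1), the set contains a $C^2$ submanifold $Y$ of codimension $q\le\varepsilon^2m/18$. For $w\in E^\perp$, the function

$$\varphi_w(z)=\langle\Phi(\rho,z),w\rangle=\sum_j(\rho\cdot a_j)\,\sigma(h_j(z))\,(wz)_j$$

vanishes on $Y$. By (W),

$$\dim E^\perp\ge m+\varepsilon md. \tag{5}$$

We derive a contradictory upper bound by imposing linear conditions on $w\in E^\perp$.

*A base point.* Choose $z^*\in Y$, with tangent space $T$, such that for every $j$ either $\sigma'(h_j(z^*))\ne0$ or $g_j\perp T$. Almost every point of $Y$ qualifies, because the failures lie on finitely many regular level sets of the functions $h_j|_Y$. Let $\Lambda$ be the diagonal matrix with entries $(\rho\cdot a_j)\sigma'(h_j(z^*))$.

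*First conditions.* Let $p=\lceil\varepsilon N/4\rceil$, so that $p\le\varepsilon N/3$ by (3). Impose:

1. $wz^*=0$, which is at most $m$ conditions;
2. $\nabla\varphi_w(z^*)=0$, which is at most $q$ conditions, since this gradient is already normal to $Y$;
3. the first $p$ blocks of $w$ vanish, which is at most $pd^2$ conditions.

By condition 2, the Hessian of $\varphi_w$ at $z^*$ vanishes on $T\times T$. By condition 1, this says

$$(\Lambda Gx)^\top wy+(\Lambda Gy)^\top wx=0\qquad\text{for }x,y\in T.$$

Let $T_0$ consist of the vectors of $T$ supported on the first $p$ blocks. For $x\in T_0$, condition 3 gives $wx=0$. Therefore

$$w^\top\Lambda Gx\in T^\perp\qquad\text{for }x\in T_0. \tag{6}$$

*Further conditions.* For each block $i>p$, let $Q_i\subset\mathbb R^d$ be the projection of $\Lambda GT_0$ onto that block. Choose generic $x_1,\dots,x_d\in T_0$, so that their images span every $Q_i$. Impose $w^\top\Lambda Gx_t=0$ for $t=1,\dots,d$. By (6), this is at most $qd$ conditions. Now the transpose of the $i$-th block of $w$ annihilates $Q_i$. So the remaining $w$ form a space of dimension at most $d\sum_{i>p}(d-\dim Q_i)$.

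*The remaining dimension.* Divide the blocks $i>p$ into at most $N/p$ groups of at most $p$ blocks each. For one group, consider the submatrix of $G$ with rows in that group and columns in the first $p$ blocks. It is frozen, so it has full row rank by (G1). Restricting it to $T_0$ lowers its rank by at most $q$. Multiplication by $\Lambda$ removes only rows that already vanish on $T$, and fewer than $k$ other rows in total. Hence

$$\sum_{i>p}(d-\dim Q_i)\le qN/p+k.$$

Adding the counts and using $N/p\le4/\varepsilon$ and (3), we obtain

$$\dim E^\perp\le m+q+pd^2+qd+d\Big(\frac{qN}{p}+k\Big)\le m+\frac{\varepsilon md}{3}+\frac{6qd}{\varepsilon}+kd<m+\varepsilon md.$$

This contradicts (5). ∎

The next lemma is the main geometric step.

**Lemma 4.** *Outside a definable null set of instances, the following holds for all $\theta$, all $s$ and all $\rho\ne0$. No subspace $S\subset\mathcal V$ of dimension at most $nk$ contains both the spaces $\Phi(\mathbb R^k,z_t)$, $t=1,\dots,n$, and the image of $\partial_z\Phi(\rho,z_s)M_s$.*

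*Proof.* Fix weights satisfying (G1)–(G3). For free parameters $\theta$ and $(\rho,z)\in\mathbb R^k\times\mathbb R^m$, put

$$E_0=\operatorname{im}\partial_z\Phi(\rho,z),\qquad E_t=E_{t-1}+\Phi(\mathbb R^k,z_t).$$

Call $t$ *deficient* if $\dim E_t-\dim E_{t-1}<k$.

*A violation gives many deficient indices.* Suppose that $S$ exists and that the conclusion of Lemma 1 holds. Take $z=z_s$. By Lemma 2 and (3),

$$\dim(E_0\cap S)\ge m/4-k-c\ge m/5.$$

Since $E_n\subset E_0+S$, we get $\dim E_n-\dim E_0\le nk-m/5$. Each of the $n$ increments lies between $0$ and $k$. So at least $m/(5k)$ indices are deficient.

*Each deficient index has large codimension.* Fix $(\theta,\rho,z)$ and $\xi_{<t}$. This fixes $E_{t-1}$, whose dimension is at most $nk+m$. If $t$ is deficient, then $\Phi(\rho',z_t)\in E_{t-1}$ for some $\rho'\ne0$. By Lemma 3 and (D2), this confines $z_t$ to a set of codimension at least $\varepsilon^2m/18-k$.

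On the open set where $\operatorname{rank}M_t\ge m-c$, the fibers of $\xi_t\mapsto z_t$ have dimension at most $c$. So the points $\xi_t$ of this open set for which $t$ is deficient have codimension at least

$$\varepsilon^2m/18-k-c\ge\varepsilon^2m/36. \tag{7}$$

*The count.* Apply (D2) to $\xi_1,\dots,\xi_n$ in order, separately for each possible set of deficient indices. For fixed $(\theta,\rho,z)$, consider the inputs that satisfy all the rank bounds and have at least $m/(5k)$ deficient indices. They have codimension at least $\varepsilon^2m^2/(180k)$. Letting $(\theta,\rho,z)$ vary lowers the codimension by at most

$$P+k+m\le3P<\frac{\varepsilon^2m^2}{180k}.$$

These inputs therefore form a null set. Lemma 1 and Fubini's theorem show that the violating instances form a null set, and it is definable by (D1). ∎

**Lemma 5.** *Let $\mathcal J(\theta,\xi)$ be smooth, and let $\theta(\xi)$ be a $C^2$ family of second-order stationary points of $\mathcal J(\cdot,\xi)$. Put $V(\xi)=\mathcal J(\theta(\xi),\xi)$ and $H=\nabla_\theta^2\mathcal J$. For a parameter direction $w$ and an input direction $\delta$,*

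$$(\partial_\delta\partial_w\mathcal J)^2\le(w^\top Hw)\,(\partial_\delta^2\mathcal J-\partial_\delta^2V),$$

*where the input derivatives of $\mathcal J$ are taken with $\theta$ fixed.*

*Proof.* Let $\dot\theta=\partial_\delta\theta(\xi)$. Differentiating the stationarity condition gives $\partial_\delta\nabla_\theta\mathcal J=-H\dot\theta$. Since $\partial_\delta V=\partial_\delta\mathcal J$ along the family, we get $\partial_\delta^2V=\partial_\delta^2\mathcal J-\dot\theta^\top H\dot\theta$. Now apply the Cauchy–Schwarz inequality for the semidefinite form $H$ to $w$ and $\dot\theta$. ∎

### A.2 Proof of Theorem 1

We first record identities that hold for $\mathcal L_\lambda$, and for $\mathcal L$ with $\lambda=0$. Put

$$r_t=\frac{\partial\ell}{\partial f_t},\qquad S=\sum_t\Phi(\mathbb R^k,z_t),\qquad u(\delta)=\sum_t\partial_z\Phi(r_t,z_t)\,\partial_\delta z_t.$$

Then $\dim S\le nk$. Let $w\in\mathcal V$ be orthogonal to $S$. Since $F$ is affine in $v$, equation (4) shows that $F$ is constant along $w$. Also by (4), $\partial_w\ell(F)=\sum_t\langle\Phi(r_t,z_t),w\rangle$. When we differentiate this in the direction $\delta$, the terms containing $\partial_\delta r_t$ vanish, because $w\perp S$. Therefore

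$$w^\top Hw=\lambda\|w\|^2,\qquad \partial_\delta\partial_w\mathcal L_\lambda=\langle u(\delta),w\rangle. \tag{8}$$

Suppose that $r_t=0$ for all $t>s$ and that $\delta$ moves only $\xi_s$. Earlier positions do not depend on $\xi_s$, so

$$u(\delta)=\partial_z\Phi(r_s,z_s)M_s\,\delta. \tag{9}$$

*Part (a).* Consider the instances that have a second-order stationary point with $\nabla\ell\ne0$. They form a definable set. Suppose that it is not null. By (D1) and (D3), there is an open set of instances, disjoint from the exceptional set of Lemma 4, that carries a $C^2$ family of such points.

Fix an instance in this open set, and apply Lemma 5 with only the inputs varying. By (8) with $\lambda=0$, we have $\langle u(\delta),w\rangle=0$ for all $w\perp S$. Thus $u(\delta)\in S$ for all $\delta$. Let $s$ be the last index with $r_s\ne0$. By (9), $S$ contains the image of $\partial_z\Phi(r_s,z_s)M_s$. This contradicts Lemma 4.

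Once $\nabla\ell(F)=0$, the chain rule makes the gradient with respect to every weight vanish. If $\ell$ is convex, then $F$ minimizes $\ell$ over all of $\mathbb R^{nk}$.

*Part (b).* Fix $\theta=0$, and repeat the argument for (7) with $E_0=\{0\}$. For almost every instance, no index is deficient, so $\dim S=nk$. By (4), the affine map $v\mapsto F(v,0)$ is onto. ∎

### A.3 Proof of Theorem 2

*Part (a).* It suffices to treat countably many pairs $(\gamma,B)$, so fix one. Let $\mathcal A$ be the definable set of pairs $(\zeta,\lambda)$, with $\lambda>0$, that admit a second-order stationary point with $\mathcal L_\lambda\le B$ and $\|\nabla\ell\|\ge\gamma$. If the claim fails at $\zeta$, then by o-minimality the fiber $\mathcal A_\zeta$ contains an interval with left endpoint $0$.

Suppose that this happens on a set of positive measure. By (D3), there are an open set $O$ of instances, a number $\lambda_0>0$, and a $C^2$ family $\theta(\zeta,\lambda)$ of such points on $O\times(0,\lambda_0)$. Shrink $O$ so that it avoids the exceptional set of Lemma 4. Fix the weights, and let $\xi$ range over a closed ball, with center $\bar\xi$ and radius $\varrho$, inside the corresponding slice of $O$. Let $V(\xi,\lambda)\in[0,B]$ be the value of $\mathcal L_\lambda$ along the family.

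Choose $\beta>B/\varrho^2$. For $0<\eta<\lambda_0$, minimize

$$V(\xi,\lambda)+\beta\|\xi-\bar\xi\|^2+\eta\log(\eta/\lambda)$$

over the ball and $0<\lambda\le\eta$. The minimum is attained, because the last term diverges as $\lambda\to0$. By the choice of $\beta$, the minimizing $\xi$ is interior. Hence $\partial_\delta^2V\ge-2\beta$ for unit vectors $\delta$. The derivative of the minimized function in $\lambda$ is at most zero, and $\partial_\lambda V=\|\theta\|^2/2$ by stationarity. So at the minimizer,

$$\lambda\le\eta,\qquad \lambda\|\theta\|^2\le2\eta. \tag{10}$$

Below, constants do not depend on $\eta$. Since $R(\theta')\le B$, the vector $\theta'$ stays bounded. Since $\ell(F)\le B$, so do $\nabla\ell$ and $\nabla^2\ell$. The map $F$ is affine in $v$, with coefficients smooth in $(\theta',\xi)$. Consequently $\partial_\delta^2\mathcal L_\lambda\le C(1+\|v\|^2)$. For unit $\delta$ and unit $w\perp S$, Lemma 5, (8) and (10) give

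$$\langle u(\delta),w\rangle^2\le\lambda\big(C(1+\|v\|^2)+2\beta\big)\le C'\eta.$$

Thus $u(\delta)$ is within $\sqrt{C'\eta}$ of $S$.

Let $\eta\to0$ along a sequence on which $\xi$, $\theta'$ and $r=(r_1,\dots,r_n)$ converge, and on which $S$ has constant dimension and converges to a subspace $S^*$. The features and their input derivatives do not depend on $v$, so they converge too. At the limit, $S^*$ contains every $\Phi(\mathbb R^k,z_t)$ and every $u(\delta)$. Moreover, $\dim S^*\le nk$ and $\|r\|\ge\gamma$. Let $s$ be the last index whose limiting $r_s$ is nonzero. Then (9) contradicts Lemma 4 at the limiting instance.

*Part (b).* We use two published results.

- A bounded gradient trajectory of a definable $C^1$ function has finite length (Kurdyka, 1998).
- Let $g:\mathbb R^P\to\mathbb R^P$ be $C^1$ with everywhere invertible derivative. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

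Take $\lambda\le1$, and apply part (a) with any $B>\sup_\Theta\mathcal L_1$. The function $\mathcal L_\lambda$ is coercive and does not increase along the flow. So each trajectory from $\Theta$ converges to a critical point with value at most $B$. The time-one map of the flow has invertible derivative, which equals $e^{-H}$ at a critical point. By the second result, the limit is second-order stationary for almost every initial point. Part (a) now applies. ∎

### A.4 Proof of Theorem 3

Part (a) holds because a smooth image of $\mathbb R^P$ in a space of higher dimension is null.

For part (b), the budget is $P=3Nmd+2md\le5m^2$. We show that, for almost all weights, $N$ consecutive factors $I+W_l$ can be made to multiply to zero.

Call a matrix with $m$ rows and at least $d$ columns *regular* if it has full column rank and its first $d$ columns split into $N$ invertible $d\times d$ row blocks. Start with any regular $m\times m$ matrix. Given a regular matrix $[Z,Z']$, where $Z$ has $d$ columns, let $K=I+W_l^0$ be the next pretrained factor. As in the least squares construction of Gurses et al., define a block-diagonal increment $D$ by

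$$D_i=-(KZ)_i\,Z_i^{-1},$$

where the subscripts on the right denote row blocks. Then $(K+D)Z=0$.

The linear map $K\mapsto(KZ,KZ')$ is onto, and $D$ depends linearly on $KZ$ alone. Hence $K\mapsto(K+D)Z'$ is linear and onto. So $(K+D)Z'$ is regular for almost every $K$, unless it has no columns. Each step removes $d$ columns, and after $N$ steps the product is zero.

Apply this construction to three consecutive groups of $N$ layers, and call the resulting parameter $\theta^*$. Each of the three products is $O(\|\theta-\theta^*\|)$, so $x_s^L=O(\|\theta-\theta^*\|^3)$. By (2), $F$ obeys the same bound. Thus $F$ and its first two derivatives vanish at $\theta^*$, as do the gradient and Hessian of $\mathcal L$. ∎

### A.5 Proof of Proposition 1

Both activations have a point $h^*$ with $\sigma'(h^*)=0$ and $\sigma''(h^*)>0$. Choose linearly independent inputs such that every $n\times d$ block of the input matrix has rank $d$. This is possible because $d\le n\le m$. Choose $G^0$ with $(G^0\xi_s)_j=h^*$ for all $s,j$. Take $a_j>0$ and $y_s<\sigma(h^*)\sum_ja_j$, so that $r_s=f_s-y_s>0$.

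At $\theta=0$, the Jacobian of $F$ vanishes. The Hessian of $\frac12\sum_sr_s^2$ is block diagonal over the neurons, and its $j$-th block is

$$a_j\,\sigma''(h^*)\sum_sr_s\,\xi_{s,I(j)}\,\xi_{s,I(j)}^\top\succ0.$$

By the implicit function theorem, all nearby $(\xi,y,a,G^0)$ have a strict local minimum near $\theta=0$. At this minimum, every $r_s$ is positive and every preactivation is close to $h^*$.

The full gradient with respect to the first row of $G$ is

$$a_1\sum_sr_s\,\sigma'(g_1\cdot\xi_s)\,\xi_s.$$

The inputs are independent and $h^*$ is an isolated zero of $\sigma'$. So this gradient vanishes only if $g_1\cdot\xi_s=h^*$ for all $s$. These are $2d$ independent equations, and only $d$ entries of $g_1$ are trainable. For almost every pretrained row $g_1^0$, they have no solution. ∎
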